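# Schauder Bases of Ridge Functions for $C[0,1]^d$ with Nearly Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $d\ge2$ we construct a Schauder basis of $C[0,1]^d$ in which each element is a single ridge function. Given $\alpha<1/d$, the basis can be chosen so that the $n$-th partial sum of every $f$ is within $C\,\omega(f,n^{-\alpha})$ of $f$, where $\omega$ is the modulus of continuity. No basis of any kind admits an exponent above $1/d$. The elements can be taken to be single neurons $\sigma(w\cdot x+b)$, with one smooth sigmoidal $\sigma$ serving all dimensions. We also show that ReLU and Softplus neurons never form a basis, although suitable arbitrarily small perturbations of either activation do.

## 1 Introduction

A neural network with one hidden layer computes a sum

$$\sum_{i=1}^{n}a_i\,\sigma(w_i\cdot x+b_i).\tag{1}$$

Each term is a ridge function, that is, a function of one linear form in $x$. For continuous sigmoidal $\sigma$, these sums are dense in $C[0,1]^d$ (Cybenko, 1989). Density allows every parameter to change when a better approximation is wanted. A basis would fix the neurons in advance and give each $f$ one sequence of coefficients, so that widening the network only appends terms.

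Ganesh, Bose and Rajagopalan (2025) proposed this strengthening of universal approximation and studied it on the interval. They conjectured that there is no ReLU basis for $d\ge2$, and suggested that functions of several variables require more layers. The underlying question is whether one hidden layer can supply a basis of $C[0,1]^d$ at all. To our knowledge this was open even if each ridge function may have its own profile and no rate of convergence is required.

We answer the question affirmatively. Theorem 1 gives a ridge basis whose partial sums approximate Lipschitz functions at the rate $n^{-\alpha}$, for any prescribed $\alpha<1/d$. Theorem 2 realizes such a basis in the form (1), with one activation. Theorem 3 records that the exponent cannot exceed $1/d$. Theorem 4 excludes ReLU and Softplus bases in every dimension. Thus the conjecture about ReLU is true, but the obstruction comes from the activation and not from the depth.

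The closest earlier results concern integral norms. Piecewise linear ridge systems form Riesz bases of $L^2$ (Daubechies et al., 2022; Schneider and Vybíral, 2024) and Schauder bases of $L^q$ for $1<q<\infty$ (Kulbatov et al., 2025; Billner and Schneider, 2026). These systems are isomorphic images of the trigonometric system. That approach is unavailable in the uniform norm, where no uniformly bounded orthonormal system is a basis (Olevskii, 1966). The classical spline bases of $C[0,1]^d$ (Semadeni, 1982) consist of functions localized in every direction, which ridge functions cannot be. Optimal rates are also known for networks with prescribed neurons (Mhaskar, 1996; Bi and Deng, 2026), but there the neurons and coefficients are chosen again for each width.

Our proof borrows several ideas. Repeating a finite expansion many times with small weights is a device of Pełczyński (1971). Auxiliary coordinates are used to build non-negative bases by Johnson and Schechtman (2015), Freeman, Powell and Taylor (2021), and Freeman, Liehr and Taylor (2026). Lemma 2 uses the recursion of the fast Fourier transform. Storing a dense family of polynomials in one activation is due to Maiorov and Pinkus (1999).

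## 2 Preliminaries

Let $X=C[0,1]^d$ be the real space with the supremum norm $\|\cdot\|$. We write $|x|$ for the maximum norm on $\mathbb R^d$, and set

$$\omega(f,t)=\sup_{|x-y|\le t}|f(x)-f(y)|,\qquad [f]_\beta=\sup_{t>0}t^{-\beta}\omega(f,t),\qquad \|f\|_\beta=\|f\|+[f]_\beta .$$

The last expression is the norm of the Hölder space $C^\beta$. For $\beta=1$ we denote it by $\|f\|_{\rm Lip}$. We will use

$$[f]_\beta\le2\|f\|^{1-\beta}[f]_1^\beta\qquad(0<\beta<1).\tag{2}$$

A sequence $(f_n)$ is a *Schauder basis* if every $f$ has a unique norm convergent expansion $\sum f_n^*(f)f_n$. The partial sum operators $S_n$ are then uniformly bounded, and $\sup\|S_n\|$ is the *basis constant*. A *finite-dimensional decomposition* is defined in the same way, with finite-dimensional subspaces in place of vectors. If those subspaces have bases with uniformly bounded constants, their concatenation is a basis (Lindenstrauss and Tzafriri, 1977, Chapter 1).

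**Lemma 1.** *Suppose that a basis has $f_1=1$ and satisfies $\|f-S_nf\|\le Cn^{-\alpha}\|f\|_{\rm Lip}$ for Lipschitz $f$. Then $\|f-S_nf\|\le C'\omega(f,n^{-\alpha})$ for all $f\in X$.*

*Proof.* Since $S_n$ reproduces constants, $\|f\|_{\rm Lip}$ may be replaced by $2[f]_1$. The piecewise multilinear interpolant $g$ of $f$ on the grid of mesh $h=1/\lceil n^\alpha\rceil$ has $\|f-g\|\le\omega(f,h)$ and $[g]_1\le d\,\omega(f,h)/h$. Apply the hypothesis to $g$ and the boundedness of $S_n$ to $f-g$. ∎

Put $\lambda_k=k!$. For $k\ge1$, let $G_k$ be the grid of mesh $1/\lambda_k$ in the cube, and let $I_k$ be piecewise multilinear interpolation on $G_k$. Let $G_0=\{0\}$ and $I_0f=f(0)$. Set $\Delta_0=I_0$ and $\Delta_k=I_k-I_{k-1}$. Then
$$\|I_k\|=1,\qquad I_kI_l=I_{\min(k,l)},\qquad \|f-I_kf\|\le\omega(f,1/\lambda_k).$$
The values at the new nodes identify $\Delta_kX$ isometrically with a space $\ell_\infty^n$. Every $w\in\Delta_kX$ satisfies $[w]_1\le2d\lambda_k\|w\|$.

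A *ridge function with direction $\theta$* has the form $g(\theta\cdot x)$. We call $\theta$ *inward* at a corner $o\in\{0,1\}^d$ if $\theta_i>0$ when $o_i=0$ and $\theta_i<0$ when $o_i=1$. A function on $\mathbb R$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. The ReLU and Softplus functions are $r(t)=\max(t,0)$ and $p_a(t)=a^{-1}\log(1+e^{at})$, $a>0$.

## 3 Ridge Basis

Our main result is the following.

**Theorem 1.** *Let $d\ge2$ and $0<\alpha<1/d$. There is a Schauder basis $(f_n)$ of $C[0,1]^d$ consisting of Lipschitz ridge functions, with $f_1=1$, such that*

$$\|f-S_nf\|\le C_{d,\alpha}\,\omega(f,n^{-\alpha})\qquad\text{for all }f\in C[0,1]^d,\ n\ge1.\tag{3}$$

The plan is to expand each level of splines in plane waves. On their own these expansions have unbounded partial sums, so we attach auxiliary coordinates that control them (Lemmas 2–4). Each auxiliary coordinate is then represented by a function near a corner of the cube or near the hyperplane $x_1=1/2$ (Lemmas 5 and 6). Near a corner, one function can be close to ridge functions in many directions at once. A plane wave and its auxiliary part can therefore be merged into one ridge function.

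The first lemma keeps the number of auxiliary coordinates small.

**Lemma 2.** *Let $q\ge2$ and $L\ge1$ be integers, $N=q^L$, $\mathbb G=(\mathbb Z/N\mathbb Z)^d$ and $n=4^LN^d$. Index the first $N^d$ coordinates of the complex space $\ell_\infty^n$ by $\mathbb G$. This space has a basis with constant at most $24q^d$, each of whose vectors restricts to a character on $\mathbb G$.*

*Proof.* Write $\chi_\xi(j)=e^{2\pi i\xi\cdot j/N}$. For a coset $A$ of $q^l\mathbb G$, let $E_A=\operatorname{span}\{\chi_\xi:\xi\in A\}\subset\ell_\infty(\mathbb G)$, with Fourier projection $\pi_A$. Up to multiplication by one character, $E_A$ consists of the functions with period $q^{L-l}$ in each variable, and $\pi_A$ is an average of translates. Hence $E_A$ is isometric to $\ell_\infty^{|A|}$ and $\|\pi_A\|=1$.

Form a tree whose root is labelled $\mathbb G$. A vertex of depth $l<L$ with label $A$ has a *quadruple* of children for each of the $q^d$ cosets of $q^{l+1}\mathbb G$ in $A$. All four are labelled by that coset. There are $n$ leaves, and leaf $i$ is labelled by one frequency $\xi(i)$. Order the leaves from left to right. For $a\in\mathbb C^n$ and a vertex $\nu$ of depth $|\nu|$, put

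$$x_\nu=\sum_{i\text{ below }\nu}a_i\chi_{\xi(i)},\qquad \|a\|_*=\max_\nu2^{|\nu|}\|x_\nu\|.$$

If all coefficients after a given leaf are set to zero, then $x_\nu$ is unchanged, becomes zero, or becomes a sum of original terms $x_\mu$, with at most $4q^d$ vertices $\mu$ at each depth greater than $|\nu|$. Since $\sum_{j\ge1}2^{-j}=1$, the unit vectors have basis constant at most $4q^d$ for $\|\cdot\|_*$.

Let $\Phi a$ consist of $x_{\rm root}$ and, for every quadruple $\mu_1,\dots,\mu_4$, the three differences $2^{|\mu_1|}(x_{\mu_i}-x_{\mu_1})$, $i=2,3,4$. With the maximum norm, these data lie in an $\ell_\infty$ space of dimension
$$N^d+\sum_{l=1}^L3\cdot4^{l-1}N^d=n.$$
Clearly $\|\Phi a\|\le2\|a\|_*$. Conversely, a quadruple with label $A$ and parent $\nu$ satisfies $\sum_ix_{\mu_i}=\pi_Ax_\nu$. Therefore

$$x_{\mu_i}=\tfrac14\pi_Ax_\nu+\tfrac14\sum_{j\ne i}(x_{\mu_i}-x_{\mu_j}),\qquad 2^{|\mu_i|}\|x_{\mu_i}\|\le\tfrac12\,2^{|\nu|}\|x_\nu\|+\tfrac32\|\Phi a\|.$$

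Induction from the root gives $\|a\|_*\le3\|\Phi a\|$. So $\Phi$ is injective, and it is onto by the dimension count. The images of the unit vectors form the required basis. ∎

We next turn the characters into plane waves and sort them by corner.

**Lemma 3.** *Let $N=q^L$. There are a real $\ell_\infty$ space $Z$ of dimension $2\cdot4^LN^d$, a basis of $Z$ with constant at most $102q^d$, a linear contraction $J:X\to Z$, and operators $Q_o:Z\to X$, one for each corner $o$, with the following properties.*

*(a) $Q_o$ maps each basis vector to zero or to a smooth ridge function whose direction is inward at $o$.*

*(b) $\|Q_o\|\le C_d\log^dN$.*

*(c) The operator $F=\sum_oQ_oJ$ satisfies $\|Fw-w\|\le C_d\frac{\log N}{N}\|w\|_{\rm Lip}$ and $\|Fw\|_{\rm Lip}\le C_d\|w\|_{\rm Lip}$.*

*Proof.* Let $(z_j)$ be the basis in Lemma 2. Take real and imaginary parts as coordinates, and use the real basis $z_1,iz_1,z_2,iz_2,\dots$. Its constant is at most $3\sqrt2\cdot24q^d\le102q^d$.

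Put $\xi_0=(\frac12,\dots,\frac12)$. Extend $w(x)e^{-i\pi\xi_0\cdot x}$ to be even and $2$-periodic in each variable. Let $u$ be its product Fejér mean of degree $\lfloor(N-1)/2\rfloor$ in each variable. Define $Jw$ to have the values $u(2j/N)$ for $j\in\mathbb G$, and zero in the other coordinates. If $\hat z(\xi)$ denotes the normalized Fourier coefficient of $z|_{\mathbb G}$, set

$$Q_oz(x)=\operatorname{Re}\sum_{\substack{\xi\in\mathbb Z^d,\ |\xi|<N/2\\ \xi+\xi_0\text{ inward at }o}}\hat z(\xi)\,e^{i\pi(\xi+\xi_0)\cdot x}.$$

The frequencies in this sum are distinct modulo $N$, which gives (a). They form a product of intervals, so the usual bound for the Dirichlet kernel gives (b).

Each $\xi+\xi_0$ is inward at exactly one corner. Hence $Fw=\operatorname{Re}(e^{i\pi\xi_0\cdot x}u)$. The Fejér kernel is a probability density with first absolute moment $O(N^{-1}\log N)$, and (c) follows. ∎

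The next lemma joins the expansions that belong to different corners. Let $Y$ and the $Z_o$ be finite-dimensional $\ell_\infty$ spaces. Give $Y$ its unit vector basis, and give each $Z_o$ a basis with constant at most $K$. Let $J_o:Y\to Z_o$ be linear contractions. For $M\ge1$, consider

$$E=\Big(Y\oplus\bigoplus_o(Y\oplus Z_o)\Big)^M,\qquad e=\big(y_l,(y_l^o,a_l^o)_o\big)_{l=1}^M .$$

Concatenate the given bases, taking the groups $l=1,\dots,M$ in order. Introduce the new coordinates

$$\bar y=\frac1M\sum_ly_l,\qquad y_l-y_1\ \ (l\ge2),\qquad u_l^o=\sum_{j\le l}(y_j^o-y_j),\qquad t_l^o=\sum_{j\le l}(a_j^o-J_oy_j^o).$$

This change of coordinates is invertible. We give $E$ the maximum norm in the new coordinates. The entries of $y_l-y_1$ and $u_l^o$ are the *common* coordinates, and the entries of $t_l^o$ are the *$o$-coordinates*. Both kinds are called *auxiliary*.

**Lemma 4.** *The concatenated basis of $E$ has constant at most $13K$, and*

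$$\frac1M\sum_la_l^o=J_o\bar y+\frac1M\big(J_ou_M^o+t_M^o\big).\tag{4}$$

*Proof.* Identity (4) follows from the definitions. If $\|e\|\le1$, then successively $\|y_l\|\le3$, $\|y_l^o\|\le5$ and $\|a_l^o\|\le7$.

Truncate the expansion of $e$ within group $l$. The resulting $\bar y$ and $y_j-y_1$ have norm at most $6$. For $j<l$, the vectors $u_j^o$ and $t_j^o$ do not change. For $j\ge l$, their norms are at most $1+5+3$ and $1+7K+5$, respectively. ∎

We now reserve room in $X$ for the auxiliary coordinates. For $m\ge5$, let $\Omega_m$ be the union of the following subsets of the cube:

$$\{\lambda_m^{-1}<x_1-\tfrac12<\lambda_{m-1}^{-1}\},\qquad \{\lambda_m^{-1}<|x-o|<\lambda_{m-1}^{-1}\}\quad(o\in\{0,1\}^d).$$

All these sets, for all $m$, are pairwise disjoint, and $\Omega_m$ misses $G_{m-1}$. A *peak system of level $m$* is a family $(c_p)_{p\in P_m}$ in $X$, where $P_m\subset G_m\cap\Omega_m$, such that the $c_p$ vanish outside $\Omega_m$ and

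$$c_p\ge0,\qquad\sum_pc_p\le1,\qquad c_p(p)=1,\qquad\Big[\sum_pa_pc_p\Big]_1\le\lambda_m\max_p|a_p|\quad\text{for all scalars }a_p.$$

Empty systems are allowed, and $P_m=\emptyset$ for $m<5$.

**Lemma 5.** *Choose a peak system at each level. Their closed span $V$ is isometric to $c_0$, with the $c_p$ as unit vectors. Put $W_k=\{w\in\Delta_kX:w|_{P_k}=0\}$. Every $f\in X$ has a unique expansion*

$$f=\Pi f+\sum_{k\ge0}w_k,\qquad \Pi f\in V,\quad w_k\in W_k,$$

*with $\|\Pi f\|\le2\|f\|$ and $\|\sum_{k\le l}w_k\|\le3\|f\|$. If $\Pi_kf$ is the part of $\Pi f$ at level $k$ and $0<s<\beta<1$, then*

$$\sum_{k\ge0}\lambda_k^s\big(\|w_k\|+\|\Pi_kf\|\big)\le C_{s,\beta}\|f\|_\beta .\tag{5}$$

*The constant does not depend on the peak systems.*

*Proof.* The assertion about $V$ follows from the definition and the disjointness of the $\Omega_m$. For $p\in P_m$, let
$$\varphi_p(f)=(\Delta_mf)(p)=f(p)-I_{m-1}f(p).$$
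The vertices of a cell of $G_{m-1}$ containing $p$ lie in none of the sets $\Omega_{m'}$. Thus $\varphi_p(c_{p'})=\delta_{pp'}$ for peaks $p'$ of every level.

Set $\Pi_mf=\sum_{p\in P_m}\varphi_p(f)c_p$. Since $\|\Pi_mf\|\le\omega(f,1/\lambda_{m-1})\to0$, the sum $\Pi=\sum\Pi_m$ is a projection onto $V$ of norm at most $2$. It annihilates every $W_k$, and $w_k=\Delta_k(f-\Pi f)$ belongs to $W_k$. This gives existence, uniqueness and the bound on partial sums.

We have $\|\Pi_mf\|\le m\lambda_m^{-\beta}[f]_\beta$, so (2) gives $[\Pi_mf]_\beta\le2m[f]_\beta$. Also $\Delta_k\Pi_mf=0$ for $m>k$, and $\|\Delta_ku\|\le\lambda_{k-1}^{-\beta}[u]_\beta$ for $k\ge1$. Hence $\|w_k\|\le3k^3\lambda_k^{-\beta}[f]_\beta$ for $k\ge1$. Together with $w_0=f(0)$, these bounds give (5). ∎

The last lemma provides functions that are close to ridge functions in many directions.

**Lemma 6.** *Let $\Theta$ be a finite nonempty set of directions that are inward at $o$. Let $n,R\ge1$ be integers, and put $B=2nR|\Theta|$. For every sufficiently large $m$ there are Lipschitz ridge functions $h_1,\dots,h_B$, with directions in $\Theta$, such that:*

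*(a) The functions $c_b=h_b-h_{b+1}$, $b<B$, form a peak system of level $m$, supported in the part of $\Omega_m$ next to $o$.*

*(b) $\|\sum a_bh_b\|=\max_b|a_1+\dots+a_b|$. In particular, the $h_b$ span an $\ell_\infty$ space and have basis constant $1$.*

*(c) For $1\le j\le n$ and $\theta\in\Theta$, the span of the $c_b$ contains a ridge function $H_{j,\theta}$ with direction $\theta$, and $\|H_{j,\theta}-H_{j,\theta'}\|\le1/R$.*

*(d) Fix $\theta^*\in\Theta$ and put $H_j=H_{j,\theta^*}$. The $H_j$, together with all but $n$ of the $c_b$, form a basis of that span. In this basis, the norm and the largest absolute coefficient are within a factor $2$ of each other.*

*Proof.* By reflection assume $o=0$, and normalize the directions by $\sum_i\theta_i=1$. Choose $0<\gamma\le1$ with $\gamma|x|\le\theta\cdot x\le|x|$ on the cube for all $\theta\in\Theta$. Put $\kappa=\gamma/4$, and let $m>2B\kappa^{-B}$.

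Let $h$ equal $1$ on $(-\infty,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Let $\theta^{(1)},\theta^{(2)},\dots$ run cyclically through $\Theta$, and define

$$h_b(x)=h\big(\kappa^{-b}\lambda_{m-1}\,\theta^{(b)}\cdot x\big).$$

Write $y=\lambda_{m-1}|x|$. Then $h_b=1$ for $y\le\kappa^b$, and $h_b=0$ for $y\ge\kappa^{b-1}/2$. So $1\ge h_1\ge\dots\ge h_B\ge0$, and every $c_b$ vanishes unless $\kappa^B<y<1/2$. On the shell $\kappa^b/2\le y\le\kappa^b$ we have $c_b=1$, and this shell contains a point of $G_m$. Finally, $[\sum a_bc_b]_1\le2B\kappa^{-B}\lambda_{m-1}\max|a_b|$. This proves (a).

With $A_b=a_1+\dots+a_b$, we have
$$\sum_ba_bh_b=\sum_{b<B}A_bc_b+A_Bh_B.$$
The functions $c_b$ and $h_B$ are non-negative, have sum at most $1$, and each attains the value $1$. This proves (b).

Divide the indices into $2n$ consecutive runs of length $R|\Theta|$. To define $H_{j,\theta}$, take the $h_b$ with $\theta^{(b)}=\theta$, and give them coefficient $1/R$ in run $2j-1$ and coefficient $-1/R$ in run $2j$. The corresponding $A_b$ lie in $[0,1]$. They vanish outside these two runs and at the end of the second, and they equal $1$ at the last index $b_j$ of the first. Changing $\theta$ changes each $A_b$ by at most $1/R$. This proves (c).

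For (d), replace $c_{b_j}$ by $H_j$. At the peak of $c_{b_j}$, a linear combination equals the coefficient of $H_j$. At any other peak it equals the coefficient of that $c_b$, plus the coefficient of one $H_j$ times a number in $[0,1]$. Both inequalities follow. ∎

We call the functions $c_b$ retained in (d) *spare*. They will be treated along with the splines at a later level.

*Proof of Theorem 1.* Fix $0<\varepsilon<1/2$, and put $s=1-\varepsilon$ and $\beta=s+\varepsilon^2$. Fix an integer $q$ with $q^\varepsilon\ge4$. A small number $0<\eta<1$ will be fixed in Step 5. Until then, constants $C$ depend only on $d$ and $\varepsilon$. They do not depend on $\eta$ or on the choices made in the construction.

**Step 1: parameters.** For $k\ge1$, let $N_k$ be the least power of $q$ with $N_k\ge A\lambda_k^{1+3\varepsilon}$, where $A\ge2$. Let $F_k$ be the corresponding operator in Lemma 3. For $w\in\Delta_kX$,
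$$\|F_kw-w\|\le\delta\lambda_k^{-2\varepsilon}\|w\|,\qquad [F_kw-w]_1\le C\lambda_k\|w\|,$$
where $\delta\to0$ as $A\to\infty$, uniformly in $k$. Now $\lambda_k^{-2\varepsilon}\le C2^{-k}$ and $\beta-2\varepsilon(1-\beta)\le s$. By (2), we can therefore choose $A$ so that

$$\|F_kw-w\|\le\eta2^{-k}\|w\|,\qquad\|F_kw-w\|_\beta\le\eta\lambda_k^s\|w\|\qquad(w\in\Delta_kX).\tag{6}$$

Put $M_k=\lceil\eta^{-1}2^k\log^dN_k\rceil$.

The construction proceeds in stages $g=1,2,\dots$, and produces levels
$$0=k_0<k_1=4<k_2<m_1<k_3<m_2<\cdots.$$
Stage $g$ treats the levels $k_{g-1}<k\le k_g$. It creates peak systems at levels $k_{g+1}$ and $m_g$, whose joint span we call $V_g$. All other levels have empty systems. In particular, the spaces $W_k$ with $k\le k_g$ are known when stage $g$ begins. Steps 2 and 3 describe one stage.

**Step 2: the model spaces.** For each level $k$ of the stage, let $Y_k=W_k$, which is an $\ell_\infty$ space. Take $Z_o=Z$, $J_o=J|_{W_k}$ and $Q_o$ from Lemma 3 with $N=N_k$.

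If $k=k_g$ and $g\ge2$, enlarge these data, using maximum norms on direct sums:

- Add to $Y_k$ the span of the spare functions of stage $g-1$.
- Add to $Z_o$ the span of the functions $h_b$ used at $o$ in that stage, with basis $(h_b)$.
- On the new summands, let $J_o$ select the part next to $o$, and let $Q_o$ be the inclusion into $X$.

By Lemma 6(b), the hypotheses of Lemma 4 hold with $K=102q^d$. We still have $\|Q_o\|\le C\log^dN_k$, and $Q_o$ maps basis vectors to zero or to Lipschitz ridge functions with directions inward at $o$. The operator $\sum_oQ_oJ_o$ equals $F_k$ on $W_k$ and is the identity on the spare functions.

Let $E_k$ be the space of Lemma 4 with $M=M_k$, and define
$$\Psi_ke=\frac1{M_k}\sum_{o,l}Q_oa_l^o.$$
If $w$ is the $W_k$-component of $\bar y$, then (4) gives

$$\Psi_ke=\bar y+(F_kw-w)+\Gamma_ke,\qquad\Gamma_ke=\frac1{M_k}\sum_oQ_o(J_ou_{M_k}^o+t_{M_k}^o).\tag{7}$$

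The operator $\Gamma_k$ has Lipschitz values and depends only on the auxiliary coordinates. By the choice of $M_k$,

$$\|\Gamma_ke\|\le C\eta2^{-k}\|e\|.\tag{8}$$

The stage involves only finitely many finite-dimensional spaces. So there is a number $A_g\ge2(1+\sum_k\dim E_k)^2$, the sum being over the stage, such that for all its levels $k$ and all $e\in E_k$,

$$\|\Gamma_ke\|_\beta\le A_g\|e\|,\qquad\sum_z|z^*(e)|\sum_j|z(j)|\le A_g\|e\|.\tag{9}$$

Here $z$ runs over the basis of $E_k$, and the $z(j)$ are its auxiliary coordinates.

**Step 3: the carriers.** Choose $k_{g+1}\ge A_g$, larger than all levels chosen so far, such that

$$R_g:=\lambda_{k_{g+1}}\quad\text{satisfies}\quad A_g\le\eta2^{-k_g}R_g^{\varepsilon}.\tag{10}$$

We assign to each auxiliary coordinate of the stage its own function, called its *carrier*.

Number the common coordinates $j=1,2,\dots$, and give them the carriers

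$$T_j(x)=\max\big(0,\,1-|R_g(x_1-\tfrac12)-2j|\big).$$

Since $2j+1\le A_g\le k_{g+1}$, these form a peak system of level $k_{g+1}$.

For a small $\tau>0$, let $\theta_o=(\pm1,\pm\tau,\dots,\pm\tau)$, with the signs that make it inward at $o$. Define $T_{j,o}$ by replacing $x_1$ with $\theta_o\cdot x/(\theta_o)_1$ in the formula for $T_j$. This is a ridge function with direction $\theta_o$. By (2), it tends to $T_j$ in $C^\beta$ as $\tau\to0$. Fix $\tau$ so that

$$\|T_{j,o}-T_j\|_\beta\le\eta2^{-k_g}/A_g\qquad\text{for all }j,o.\tag{11}$$

Let $\Theta_o$ consist of $\theta_o$ and an inward direction for each nonzero $Q_oz$, where $z$ is a basis vector of one of the spaces $Z_o$ of the stage. Apply Lemma 6 at each corner with $\Theta=\Theta_o$, with $R=R_g$, and with $n$ equal to the number of $o$-coordinates in the stage. Use one level $m_g>k_{g+1}$ for all corners. The resulting systems have disjoint supports, so their union is a peak system. The functions $H_j$ at $o$ are the carriers of the $o$-coordinates.

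The number $B$ of functions $h_b$ at a corner satisfies

$$B\le A_gR_g\le\lambda_{k_{g+1}}^2\le\lambda_{k_{g+1}}^d.\tag{12}$$

This is where $d\ge2$ is used. The stage is complete.

**Step 4: a reference basis and the ridge functions.** For $e\in E_k$, let $U_ke$ be $\bar y$ plus the sum of the auxiliary coordinates of $e$ multiplied by their carriers. Put $X_k=U_kE_k$, and let $X_0$ be the constants.

By Lemma 6(d), the carriers and spare functions of all stages form a basis of $V$ equivalent to the unit vector basis of $c_0$. Each of them belongs to exactly one $X_k$. By Lemma 5, $(X_k)$ is therefore a finite-dimensional decomposition of $X$. Its projections, and the norms of $U_k$ and $U_k^{-1}$, are bounded by absolute constants. By Lemma 4, the function $1$ followed by the vectors $U_kz$, in order, is a basis of $X$.

For each basis vector $z$ of $E_k$, we define $\widetilde U_kz$ to be $\Psi_kz$ plus the sum of the auxiliary coordinates of $z$ multiplied by modified carriers. There are three cases.

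1. If $z$ belongs to a variable $y_l$, then $\Psi_kz=0$, and its only nonzero auxiliary coordinates are common. We keep the carriers $T_j$.
2. If $z$ belongs to a variable $y_l^o$, then $\Psi_kz=0$, and it has only common coordinates and $o$-coordinates. We use $T_{j,o}$ and $H_{j,\theta_o}$.
3. If $z$ belongs to a variable $a_l^o$, then it has only $o$-coordinates, and $\Psi_kz$ is a ridge function with a direction $\theta\in\Theta_o$. We take $\theta=\theta_o$ if $\Psi_kz=0$, and we use $H_{j,\theta}$.

In each case all terms have the same direction. Thus $\widetilde U_kz$ is a Lipschitz ridge function.

Extend $\widetilde U_k$ linearly. Define $D=0$ on $X_0$, and on $X_k$ put

$$DU_ke=\widetilde U_ke-U_ke=(F_kw-w)+\Gamma_ke+\Lambda_k'e+\Lambda_k''e.\tag{13}$$

Here we used (7). The terms $\Lambda_k'e$ and $\Lambda_k''e$ come from modifying the $T_j$ and the $H_j$, respectively. For $k$ in stage $g$, estimates (9)–(11) and Lemma 6(c) give

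$$\|\Lambda_k'e\|_\beta\le\eta2^{-k}\|e\|,\qquad\Lambda_k''e\in V_g,\qquad\|\Lambda_k''e\|\le\frac{A_g}{R_g}\|e\|\le\eta2^{-k}R_g^{-s}\|e\|.\tag{14}$$

**Step 5: $D$ is small in two norms.** By (6), (8) and (14), the restriction of $D$ to $X_k$ has norm at most $C\eta2^{-k}$. So $D$ extends to $X$, with $\|D\|\le C\eta$.

Write $f=\sum w_k+\sum v_g$ with $w_k\in W_k$ and $v_g\in V_g$, and set

$$\|f\|_{\mathcal B}=\sum_{k\ge0}\lambda_k^s\|w_k\|+\sum_{g\ge1}R_g^s\|v_g\|.$$

The functions for which this is finite form a Banach space $\mathcal B$. Both peak systems in $V_g$ have level at least $k_{g+1}$, so (5) gives

$$\|f\|\le\|f\|_{\mathcal B}\le C\|f\|_\beta .\tag{15}$$

Consequently, (6), (9), (10) and (14) imply, for $k$ in stage $g$,

$$\|F_kw-w\|_{\mathcal B}\le C\eta\lambda_k^s\|w\|,\qquad\|\Gamma_ke\|_{\mathcal B}\le C\eta2^{-k}R_g^s\|e\|,\qquad\|\Lambda_k'e+\Lambda_k''e\|_{\mathcal B}\le C\eta2^{-k}\|e\|.$$

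Since $\mathcal B$ is a weighted $\ell_1$ sum, it suffices to estimate $D$ on each $W_k$ and each $V_g$.

A vector $w\in W_k$ has no auxiliary coordinates. The term $\Gamma_k$ in (13) then vanishes, and $\|Dw\|_{\mathcal B}\le C\eta\|w\|_{\mathcal B}$.

A vector $v\in V_g$ can be written as
$$v=\sum_{k_{g-1}<k\le k_g}U_ke_k+U_{k_{g+1}}e',\qquad \|e_k\|,\ \|e'\|\le2\|v\|.$$
Each $e_k$ has $\bar y=0$, so the first term of (13) vanishes for it. The vector $e'$ represents the spare part of $v$. It has no spline component and no auxiliary coordinates, so the first two terms vanish for it. Summing gives
$$\|Dv\|_{\mathcal B}\le C\eta R_g^s\|v\|=C\eta\|v\|_{\mathcal B}.$$

Fix $\eta$ so small that $D$ has norm at most $1/2$ on both $X$ and $\mathcal B$. The Neumann series inverts $1+D$ on both spaces. The image of the reference basis under $1+D$ is a basis $(f_n)$ of $X$. It consists of $1$ and the ridge functions $\widetilde U_kz$.

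**Step 6: the rate.** The space in Lemma 3 has dimension at most $2N_k^{d+\varepsilon}$. Together with (12), this gives $\dim E_k\le CM_kN_k^{d+\varepsilon}$. Let $n_k=\dim(X_0+\dots+X_k)$. Since $M_k$ and $k$ are $\lambda_k^{o(1)}$,

$$n_{k+1}\le C\lambda_k^\rho,\qquad\rho=(d+\varepsilon)(1+3\varepsilon)+\varepsilon .$$

Let $f$ be Lipschitz and $u=(1+D)^{-1}f$. By (15), $\|u\|_{\mathcal B}\le C\|f\|_{\rm Lip}$. The part of $u$ beyond $X_k$ involves only the spaces $W_l$ with $l>k$ and the spaces $V_g$ with $k_{g+1}>k$. Its norm is therefore at most $C\lambda_k^{-s}\|u\|_{\mathcal B}$.

Applying $1+D$, we find that $f$ is within $C\lambda_k^{-s}\|f\|_{\rm Lip}$ of the span of $f_1,\dots,f_{n_k}$. The $S_n$ are uniformly bounded projections. Hence, for $n_k\le n<n_{k+1}$,

$$\|f-S_nf\|\le C\lambda_k^{-s}\|f\|_{\rm Lip}\le Cn^{-s/\rho}\|f\|_{\rm Lip}.$$

As $\varepsilon\to0$, the exponent $s/\rho$ tends to $1/d$. Choose $\varepsilon$ so that $s/\rho\ge\alpha$, and apply Lemma 1. ∎

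## 4 Sigmoidal Basis

The profiles in Theorem 1 vary from one element to the next. A further perturbation replaces them by one activation. Call a continuous $\sigma:\mathbb R\to\mathbb R$ *universal* if every polynomial can be approximated, in the Lipschitz norm on $[0,1]$, by functions $c\,\sigma(at+b)$.

**Theorem 2.** *(a) Let $\sigma$ be universal, $d\ge2$ and $0<\alpha<1/d$. There are $w_n\in\mathbb R^d$ and $b_n\in\mathbb R$ such that the functions $\sigma(w_n\cdot x+b_n)$ form a Schauder basis of $C[0,1]^d$ satisfying (3).*

*(b) Let $\sigma_0$ be continuous and tend to $0$ at $-\infty$, and let $\delta>0$. There is a universal $\sigma$ that tends to $0$ at $-\infty$, equals $\sigma_0$ on $[-1/\delta,\infty)$, and satisfies $|\sigma-\sigma_0|<\delta$ everywhere. If $\sigma_0$ is $C^\infty$, so is $\sigma$.*

Taking the logistic function for $\sigma_0$ gives a smooth sigmoidal activation. Part (b) also applies to ReLU and Softplus.

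*Proof.* (a) Take the basis $(f_n)$ of Theorem 1 for some $\alpha'\in(\alpha,1/d)$, and put $\beta=\alpha/\alpha'$. Then $\|u-S_nu\|\le Cn^{-\alpha}\|u\|_\beta$.

Each nonconstant $f_n$ is a Lipschitz function on $[0,1]$ composed with an affine map of the cube onto $[0,1]$. The Bernstein polynomials of this profile converge uniformly and have bounded Lipschitz constants. By (2), they converge in $C^\beta$. We can therefore choose $g_n=c_n\sigma(w_n\cdot x+b_n)$ with

$$\sum_n\|f_n^*\|\,\|g_n-f_n\|_\beta\le\tfrac12 .$$

Taking $w_1=0$, we may assume $g_1=1$.

The operator $Tf=f+\sum_nf_n^*(f)(g_n-f_n)$ is invertible on both $X$ and $C^\beta$, and $Tf_n=g_n$. So $(g_n)$ is a basis, and every $c_n$ is nonzero. Its partial sum operators are $TS_nT^{-1}$, and
$$\|f-TS_nT^{-1}f\|\le Cn^{-\alpha}\|T^{-1}f\|_\beta\le Cn^{-\alpha}\|f\|_{\rm Lip}.$$
Lemma 1 gives (3). Dividing $g_n$ by $c_n$ does not change the partial sums.

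(b) Choose $t_0\le-1/\delta$ with $|\sigma_0|<\delta/2$ on $(-\infty,t_0]$, and put $t_n=t_0-3n$. List the polynomials with rational coefficients as $u_1,u_2,\dots$. Choose $\varepsilon_n>0$ with $\varepsilon_n|u_n|<\delta/(2n)$ on $[-1,2]$. Let $0\le\psi\le1$ be smooth, supported in $(-1,2)$, and equal to $1$ on $[0,1]$. Define

$$\sigma(t)=\sigma_0(t)+\sum_{n\ge1}\psi(t-t_n)\big(\varepsilon_nu_n(t-t_n)-\sigma_0(t)\big).$$

The summands have disjoint supports, and $\sigma(t+t_n)=\varepsilon_nu_n(t)$ on $[0,1]$. All the stated properties follow. ∎

*Remarks.* If no rate is required, the proof of (a) needs only uniform approximation by the functions $c\,\sigma(at+b)$. Approximating one polynomial within a given tolerance is an open condition on $\sigma$ in the uniform metric. By (b), it is also a dense condition among continuous sigmoidal functions. Thus a dense $G_\delta$ set of the activations in Cybenko's theorem yields a basis for every $d\ge2$.

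There is also an explicit real analytic universal function, $\sigma(t)=\operatorname{Re}\zeta(\frac34+it)$. Voronin (1975) proved that every function analytic and zero-free on a neighborhood of $|z|\le1/5$ is a uniform limit on that disc of functions $\zeta(\frac34+z+ib)$ with $b$ real. Given a real polynomial $u$, apply this to $u(-10iz)+iC$ with $C$ large and real. Set $z=it/10$, take real parts, and use Cauchy's estimate for the derivative.

## 5 Applications

Theorem 2 gives one infinite hidden layer in which every continuous function has unique output weights. These weights depend linearly and continuously on the function, and they never change as the network is widened. The classical width argument shows that this costs only an arbitrarily small amount in the exponent, compared with any fixed system of functions.

**Theorem 3.** *For any $f_1,\dots,f_n\in C[0,1]^d$ there is an $f$ with $[f]_1\le1$ whose distance from their span is at least $\frac12n^{-1/d}$. Hence no basis satisfies (3) with $\alpha>1/d$.*

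*Proof.* The grid of mesh $h=1/\lfloor n^{1/d}\rfloor$ has more than $n$ points. Some signed measure $\mu$ on it, of total variation $1$, annihilates $f_1,\dots,f_n$. Give $f$ the values $\pm h/2$ on the grid according to the signs of $\mu$, and extend it with Lipschitz constant at most $1$. Then $\int f\,d\mu=h/2$, which bounds the distance from below. ∎

Our final result shows that the perturbation in Theorem 2(b) cannot be omitted.

**Theorem 4.** *Let $d\ge1$. No Schauder basis of $C[0,1]^d$ consists, apart from finitely many elements, of functions $r(w\cdot x+b)$ and $p_a(w\cdot x+b)$, even if $a$ varies between elements.*

*Proof.* Suppose that $(f_n)$ is such a basis, normalized in the supremum norm, with basis constant $K$. Then $\|f_n^*\|\le2K$, so distinct elements are at distance at least $\gamma=1/(2K)$.

Let $c$ be the center of the cube, and write $p_\infty=r$. Apart from finitely many exceptions, each $f_n$ has the form

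$$g(\theta\cdot(x-c)),\qquad g(t)=\frac{p_a(t+b)}{p_a(1+b)},\qquad\sum_i|\theta_i|=2,\quad0<a\le\infty .$$

The variable $t$ ranges over $[-1,1]$. We have $p_a'\le1$, $p_a\ge r$, and $p_a'\le ap_a$ for finite $a$. Hence $[g]_1\le2$ whenever $b\ge-1/2$ or $a\le1$. By separation and the Arzelà–Ascoli theorem, only finitely many elements are of this kind. We add them to the exceptions.

Let $\Omega=\{|x-c|\le1/8\}$, where $|t|\le1/4$. The remaining ReLU elements vanish on $\Omega$. For the remaining Softplus elements, the inequality $\log(1+y)\ge\frac12\min(1,y)$ gives

$$0\le g'(t)\le\frac{ae^{a(t+b)}}{\log(1+e^{a(1+b)})}\le2ae^{-a/4}\qquad(|t|\le1/4).\tag{16}$$

We count those with $a\le j$. Put $w=a\theta$, $B=ab<0$ and $\ell=\log p_1$. The element equals

$$\exp\Big(\ell\big(w\cdot(x-c)+B\big)-\ell\big(\tfrac12\textstyle\sum_i|w_i|+B\big)\Big).$$

The exponent is nonpositive and $\ell$ is $1$-Lipschitz. So the element is a Lipschitz function of $(w,B)$ with values in $X$, with a constant depending only on $d$.

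Also $|\ell(u)-u|\le e^u$. Replacing $B$ by $\max(B,-j-C_0)$ therefore changes the element by at most $4e^{-C_0}$, which is at most $\gamma/4$ for a suitable $C_0$. The resulting parameters are uniformly separated and lie in a box with sides $O(j)$. There are thus $O(j^{d+1})$ of them.

By (16), the Lipschitz constants on $\Omega$ of the nonexceptional elements are summable. The coefficients of any $f\in X$ are bounded. Hence $f|_\Omega$ is a Lipschitz function plus an element of one fixed finite-dimensional space. This is impossible, because the functions $|x_1-\frac12|^\beta$, $0<\beta<1$, are linearly independent modulo Lipschitz functions on $\Omega$. ∎

For $d\ge2$, Theorem 4 proves the conjecture of Ganesh et al. (2025) that no ReLU basis exists. For $d=1$, it shows that their ReLU and Softplus systems are not Schauder bases. Their arguments address the existence of expansions but not uniqueness. For instance, their ReLU system contains both $x$ and $r(2x)=2x$.

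## 6 Conclusion

One hidden layer suffices for a Schauder basis of $C[0,1]^d$, with any approximation exponent below the optimal value $1/d$ (Theorems 1 and 3). One smooth sigmoidal activation serves for all $d\ge2$ (Theorem 2), while ReLU and Softplus serve in no dimension (Theorem 4).

The construction gives no useful bound on the inner weights, and the activations in Theorem 2 are not monotone. We have also not settled the endpoint, since our bound on the basis constant grows as $\alpha$ approaches $1/d$. Is there, for $d\ge2$, a basis of ridge functions that satisfies (3) with $\alpha=1/d$?
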